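# Truthful Group-EFX Sponsored Search Auctions: All Slots Can Be Filled with Two Groups, but Not Always with Four

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a sponsored search auction can be envy-free up to any good (EFX) between groups of advertisers with respect to their *true* values. Each advertiser has one private value and quasi-linear utility, and each group has at least as many advertisers as there are slots. Click-through rates are public and may depend on the group, but all groups rank the slots in the same order.

For two groups, we give a deterministic, polynomial-time, dominant-strategy truthful auction that fills every slot and is exactly group EFX. It never pays an advertiser, and it obtains at least $2/5$ of the optimal welfare. This answers a question of Birmpas, Celli, Colini-Baldeschi and Leonardi. For every $k\ge4$, we give an instance with $k$ groups in which no mechanism, even with randomization and arbitrary payments, has a Bayes–Nash equilibrium that always fills every slot and is group EFX. If slots may be left empty, truthful group EFX is possible for every $k$, with at least $1/(2k-1)$ of the optimal welfare. Filling all slots with three groups remains open.

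## 1 Introduction

An advertising platform may want to divide visibility fairly between groups of advertisers, such as large firms and small businesses. Birmpas et al. [2022] formalize this goal through fair division. A group values a set of slots at the welfare that its members could obtain from it. An allocation is *group EFX* if no group prefers another group's slots to its own once any one of those slots is removed.

Their mechanism, GSP-EFX, runs a generalized second price (GSP) auction and then reallocates the slots by group envy-cycle elimination. The outcome is EFX with respect to the *bids*. Since the auction is not truthful, this need not make it fair with respect to what the advertisers value. The authors leave EFX for true values open, and identify the existence of a monotone version of their algorithm as an obstacle.

The usual way around such a difficulty is to partition the slots without looking at the bids. This works for envy-freeness up to *one* good (EF1), but fails for EFX. Suppose that there are two groups and the click-through rates are $(1,\delta,\dots,\delta)$, with $0<\delta<1$ and many slots. If slot 1 forms a bundle by itself, EFX fails when all advertisers have the same positive value. Otherwise, it fails when each group has just one advertiser of positive value. So the partition must respond to the bids, and yet no advertiser may lose clicks by bidding more.

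**Original contributions.** Our main result concerns two groups, the principal setting of Birmpas et al. In Section 3 we introduce the *cutoff mechanism*, which is truthful in dominant strategies, fills every slot, and is group EFX. It builds two bundles for as long as the groups agree on how to extend them, and stops at their first disagreement. Its key feature is a test that deliberately ignores one bid. The resulting error is at most the value of one slot, which EFX can absorb. We complement it with the *chain mechanism*, which is truthful and group EFX for any number $k$ of groups but may leave slots empty.

In Section 4 we show that the two mechanisms obtain at least $2/5$ and $1/(2k-1)$ of the optimal welfare, respectively, without subsidies. No EFX rule can guarantee more than $1/k$, even if it knows the values. For comparison, the equilibrium guarantee stated for GSP-EFX is $1/16$ of the optimum, and that mechanism may run a deficit. The solution concepts differ: their bound concerns all Bayesian coarse correlated equilibria without overbidding, and ours concern the dominant-strategy outcome.

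In Section 5 we prove that, for $k\ge4$, filling all slots is incompatible with group EFX for true values, even in Bayes–Nash equilibrium. EFX allocations that fill all slots exist for every $k$ [Birmpas et al., 2022], so the obstruction comes from incentives alone.

## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$. For $S\subseteq[m]$, let $S[r]$ be the $r$-th smallest element of $S$, with $S[r]=\infty$ if $r>|S|$. Let $S^-$ be $S$ without its largest element, with $\varnothing^-=\varnothing$.

**Sponsored search framework.** There are $m$ slots and $k$ disjoint groups of advertisers. Group $w$ has member set $I_w$. As in Birmpas et al. [2022], we assume $|I_w|\ge m$. The group has public click-through rates $\alpha^w_1\ge\dots\ge\alpha^w_m\ge0$, into which we absorb its quality factor. We set $\alpha^w_j=0$ for $j>m$ and for $j=\infty$.

An *allocation* is a matching of slots to advertisers. It is *complete* if every slot is matched. Let $J_w$ be the set of slots given to group $w$, and let $x_i$ be the click-through rate that advertiser $i$ receives. Advertiser $i$ has a private value $v_i\ge0$, pays $p_i$, and has utility $v_ix_i-p_i$. The welfare is $\sum_i v_ix_i$, and its maximum over all allocations is $\mathrm{OPT}$.

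**Group fairness.** Given bids $\mathbf b$, let $b^w_1\ge b^w_2\ge\cdots$ be the sorted bids of group $w$, and define
$$V_w(S)=\sum_{r=1}^{|S|} b^w_r\,\alpha^w_{S[r]}.$$
This is the largest value that the group can obtain from $S$. Hence $V_w$ is monotone and subadditive.

**Definition 1.** An allocation is *group EFX* with respect to $\mathbf b$ if, for all groups $w\ne u$ and all $j\in J_u$,
$$\sum_{i\in I_w}b_ix_i\ \ge\ V_w(J_u\setminus\{j\}).$$

The right-hand side is largest when $J_u\setminus\{j\}=J_u^-$. Our mechanisms give slot $J_w[r]$ to the $r$-th highest bidder of group $w$, breaking ties by a fixed order. The left-hand side is then $V_w(J_w)$, and Definition 1 is the group $\beta$-EFX condition of Birmpas et al. in its strongest form, $\beta=1$.

**Truthfulness.** A mechanism is *truthful* if bidding $v_i$ is a dominant strategy for every advertiser. By Myerson [1981], if each $x_i$ is nondecreasing in $b_i$, then the payments
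$$p_i(\mathbf b)=b_ix_i(\mathbf b)-\int_0^{b_i}x_i(t,\mathbf b_{-i})\,dt \tag{1}$$
make the mechanism truthful. A *bundle rule* maps the sorted bid vectors of the groups to disjoint bundles $(J_w)_w$.

**Definition 2.** A bundle rule is *rank-monotone* if the following holds. Suppose that coordinate $r$ of the sorted bid vector of a group $w$ increases, the vector stays sorted, and nothing else changes. If the bundle of $w$ changes from $J$ to $J'$, then $\alpha^w_{J'[r]}\ge\alpha^w_{J[r]}$.

**Lemma 1.** *A rank-monotone bundle rule, with slots assigned in bid order within each group and with payments (1), is truthful.*

All proofs are in Appendix B.

## 3 Truthful Group Fairness

**Cutoff mechanism.** Let the groups be $h$ and $\ell$. The mechanism maintains two bundles $A$ and $B$, which have no owners yet. They partition $[j-1]$ for some $j$, and they are named so that $a:=|A|\le|B|$.

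For $j\le q\le m$, consider closing $A$ with slot $q$ and giving all remaining slots to $B$. This produces the bundles
$$S_q=A\cup\{q\},\qquad T_q=[m]\setminus S_q .$$
Group $w$ evaluates this split through the test
$$\Delta_w(q)=V_w(T_q)-b^w_{q-a}\,\alpha^w_{q+1}-V_w(A). \tag{2}$$
Its *cutoff* $c_w$ is the largest $q\in\{j,\dots,m\}$ with $\Delta_w(q)<0$. If there is no such $q$, then $c_w=j-1$.

> **Algorithm 1 (Cutoff rule).**
>
> 1. Set $A=B=\varnothing$.
> 2. While $A\cup B\ne[m]$, perform the following round.
>    - (a) If $|A|>|B|$, exchange their names. Set $j=|A|+|B|+1$ and compute $c_h$ and $c_\ell$.
>    - (b) If $c_h\ne c_\ell$, let $c$ be the larger cutoff. Give $S_c$ to the group with that cutoff and $T_c$ to the other group, and stop.
>    - (c) If $c_h=c_\ell=c$, add slots $j,\dots,c$ to $B$. If $c<m$, add slot $c+1$ to $A$.
> 3. Give $A$ and $B$ to the two groups in the way that maximizes $V_h(J_h)+V_\ell(J_\ell)$, with a fixed tie-breaking rule.

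The *cutoff mechanism* is this rule with payments (1).

**Theorem 1.** *For two groups, the cutoff mechanism is truthful, and its allocation is complete and group EFX with respect to the bids. In particular, its dominant-strategy outcome is group EFX with respect to the true values. The allocation and the payments are computable in polynomial time.*

The middle term of (2) is there for incentives. The advertiser of rank $q-a$ receives slot $q+1$ if its group leaves with $T_q$, but might receive the better slot $q$ if the search continues. A higher bid from this advertiser must therefore not trigger that exit. The middle term cancels its bid from the test.

**Chain mechanism.** Now let $k$ be arbitrary. If $m<k$, append $k-m$ dummy slots of rate zero. Split the slots into *chains* $C_t=\{t,t+k,t+2k,\dots\}\cap[m]$ for $t\in[k]$. An *offer* is a nonempty initial segment of a chain.

Each group $w$ ranks all offers by $V_w$, breaking ties toward longer offers and then toward lower chain indices. Each chain prefers proposals for shorter offers. It ranks proposals for the same offer by group index, with one exception: proposals for $\{1\}$ are ranked by decreasing $V_w(\{1\})$ and then by index.

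We then run deferred acceptance. While some group is unmatched, the first such group proposes its best offer not yet proposed. The chain keeps the best proposal it has received and rejects any other. At the end, each group receives its accepted offer, and all other slots stay empty. The *chain mechanism* is this rule with payments (1).

**Theorem 2.** *For any number of groups, the chain mechanism is truthful, and its possibly incomplete allocation is group EFX with respect to the bids. Every group satisfies $V_w(J_w)\ge V_w(C_k)$. The allocation and the payments are computable in polynomial time.*

Thus each group does at least as well as it would in the last position of round robin. The idea of reaching EFX by trimming a fixed partition is due to Caragiannis, Gravin and Huang [2019]. Here all groups agree on which slot to trim next, which lets deferred acceptance do the trimming.

## 4 Efficiency and Budget Balance

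For a monotone rule, the payments (1) satisfy $0\le p_i\le b_ix_i$. Both mechanisms are therefore individually rational for truthful advertisers, and neither ever transfers money to an advertiser. Their welfare guarantees hold at every value profile, against the unconstrained optimum.

**Theorem 3.** *Under truthful bidding, the cutoff mechanism for two groups has welfare at least $\frac25\mathrm{OPT}$.*

**Theorem 4.** *Under truthful bidding, the chain mechanism for $k$ groups has welfare at least $\frac1{2k-1}\mathrm{OPT}$.*

**Remark 1.** No group-EFX rule guarantees more than $\mathrm{OPT}/k$. Take $k$ slots of rate 1. Let the members of one group have value 1, and let all other advertisers have a small value $\varepsilon>0$. If a group receives two slots, another receives none, and EFX fails. Hence the welfare is at most $1+(k-1)\varepsilon$, whereas $\mathrm{OPT}=k$.

## 5 Impossibility for Four or More Groups

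The chain mechanism may leave slots empty. With four or more groups, this cannot always be avoided.

**Theorem 5.** *For every $k\ge4$, there is an instance with $k$ groups, common click-through rates and independent values that has the following property. No mechanism has a Bayes–Nash equilibrium whose outcome is almost surely complete and group EFX with respect to the true values. This includes randomized and indirect mechanisms with arbitrary payments. In the instance, only two advertisers have private information, and each has two possible values.*

The instance has two tiers of premium slots and many small slots, which act as compensation. Fairness forces one of the two advertisers into the upper tier and the other into the lower tier. Their positions within the tiers are tied to a single quantity: the division of the small slots between the tiers. The two advertisers' incentive constraints require incompatible divisions.

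**Remark 2.** The instance has finitely many profiles and allocations. The theorem therefore also holds if the right-hand side of Definition 1 is multiplied by any $\beta<1$ sufficiently close to 1, depending on $k$.

## 6 Discussion and Future Works

With two groups, exact EFX for true values is compatible with dominant strategies, full use of the slots, nonnegative payments and a constant fraction of the optimal welfare. With four or more groups, it is compatible with truthfulness only if slots may be left empty.

We have not settled whether all slots can be filled with three groups. Our counterexample needs two groups in each tier, while the cutoff rule relies on any disagreement producing a complete fair allocation at once. It also remains to find the best truthful welfare guarantee for two groups, which lies between $2/5$ and $1/2$.

## References

- A. Alkan, G. Demange, D. Gale. Fair allocation of indivisible goods and criteria of justice. *Econometrica*, 1991.
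- G. Amanatidis, G. Birmpas, G. Christodoulou, E. Markakis. Truthful allocation mechanisms without payments: Characterization and implications on fairness. *EC*, 2017.
- G. Amanatidis, G. Birmpas, F. Fusco, P. Lazos, S. Leonardi, R. Reiffenhäuser. Allocating indivisible goods to strategic agents: Pure Nash equilibria and fairness. *WINE*, 2021.
- S. Barman, G. Ghalme, S. Jain, P. Kulkarni, S. Narang. Fair division of indivisible goods among strategic agents. arXiv:1901.09427, 2019.
- N. Benabbou, M. Chakraborty, E. Elkind, Y. Zick. Fairness towards groups of agents in the allocation of indivisible items. *IJCAI*, 2019.
- G. Birmpas, A. Celli, R. Colini-Baldeschi, S. Leonardi. Fair equilibria in sponsored search auctions: The advertisers' perspective. *IJCAI*, 2022. arXiv:2107.08271.
- I. Caragiannis, N. Gravin, X. Huang. Envy-freeness up to any item with high Nash welfare: The virtue of donating items. *EC*, 2019.
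- I. Caragiannis, D. Kurokawa, H. Moulin, A. Procaccia, N. Shah, J. Wang. The unreasonable fairness of maximum Nash welfare. *EC*, 2016.
- S. Chawla, R. Rezvan, N. Sauerberg. Individually-fair auctions for multi-slot sponsored search. arXiv:2204.04136, 2022.
- G. Christodoulou, V. Christoforidis. Fair and truthful allocations under leveled valuations. arXiv:2407.05891, 2024.
- V. Crawford, E. Knoer. Job matching with heterogeneous firms and workers. *Econometrica*, 1981.
- D. Gale, L. Shapley. College admissions and the stability of marriage. *American Mathematical Monthly*, 1962.
- J. Hatfield, P. Milgrom. Matching with contracts. *American Economic Review*, 2005.
- H. Hosseini, S. Sikdar, R. Vaish, L. Xia. Fair and efficient allocations under lexicographic preferences. *AAAI*, 2021.
- R. Lipton, E. Markakis, E. Mossel, A. Saberi. On approximately fair allocations of indivisible goods. *EC*, 2004.
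- R. Myerson. Optimal auction design. *Mathematics of Operations Research*, 1981.
- B. Plaut, T. Roughgarden. Almost envy-freeness with general valuations. *SIAM Journal on Discrete Mathematics*, 2020.

# Supplementary Material

## A Related Works

The model and the question come from Birmpas et al. [2022], who prove group EF1 for true values and group EFX for bids. EFX was introduced by Caragiannis et al. [2016]. Plaut and Roughgarden [2020] showed that the envy-cycle algorithm of Lipton et al. [2004] gives EFX for additive agents who rank the goods identically. Envy between groups that value bundles by optimal matchings was studied by Benabbou et al. [2019].

The closest work on truthful auctions is that of Barman et al. [2019]. Their agents' valuations are private multiples of one public function. Fairness then does not depend on the private information, so a partition chosen without the bids suffices. In our setting, the set of fair partitions itself depends on the private values. Chawla et al. [2022] study truthful position auctions that are fair to users.

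Without payments, deterministic truthfulness is incompatible with complete EF1 allocations even for two additive agents [Amanatidis et al., 2017]. Truthful EFX is possible on special domains, such as lexicographic preferences [Hosseini et al., 2021] and leveled preferences [Christodoulou and Christoforidis, 2024]. Amanatidis et al. [2021] obtain fairness for true values at complete-information Nash equilibria of non-truthful mechanisms.

The chain mechanism combines two known ideas. One is the trimming of Caragiannis, Gravin and Huang [2019], including their observation that one bundle stays untouched. The other is deferred acceptance with contracts [Gale and Shapley, 1962; Crawford and Knoer, 1981; Hatfield and Milgrom, 2005]. The small slots in Theorem 5 play the role of money in envy-free assignment without quasi-linearity [Alkan et al., 1991].

## B Omitted Proofs

We omit the group index when it is clear.

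### B.1 Proof of Lemma 1

It suffices to show that $x_i$ does not decrease when $i$ raises its bid from $t$ to $t'$. By subdividing the interval, we may assume that no other bid of its group lies strictly between $t$ and $t'$.

Suppose that exactly $r-1$ other members of the group bid at least $t'$. Then the two sorted vectors differ only in coordinate $r$. The rank of $i$ is at least $r$ when it bids $t$, and at most $r$ when it bids $t'$. Hence
$$x_i(t)\le\alpha_{J[r]}\le\alpha_{J'[r]}\le x_i(t').\qquad\square$$

### B.2 Proof of Theorem 1

Every round either stops or assigns a new slot. So there are at most $m$ rounds, and the output is complete.

Fix a round. Since $a\le|B|$, we have $j\ge2a+1$, and so $q-a\ge a+1$ for all $q\ge j$. In $T_q$, a slot $s$ with $j\le s<q$ has rank $s-a$, and a slot $s>q$ has rank $s-a-1$. Therefore
$$\Delta(q)=V(B)-V(A)+\sum_{s=j}^{q-1}b_{s-a}\alpha_s+\sum_{s=q+2}^{m}b_{s-a-1}\alpha_s. \tag{3}$$
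This gives two properties.

- **(P1)** $\Delta(q+1)-\Delta(q)=b_{q-a}\alpha_q-b_{q+1-a}\alpha_{q+2}\ge0$. Thus $\Delta_w(q)<0$ if and only if $q\le c_w$.
- **(P2)** For $r\le a$, the coefficient of $b_r$ in $\Delta(q)$ is $\alpha_{B[r]}-\alpha_{A[r]}$. For $r>a$, it is nonnegative. For $r=q-a$, it is zero.

**Fairness.** Suppose that the algorithm stops in step 2(b). Let $u$ be the group with the larger cutoff $c$, so that $c\ge j$, and let $w$ be the other group. From $\Delta_u(c)<0$ we get
$$V_u(T_c)<V_u(A)+b^u_{c-a}\alpha^u_{c+1}\le V_u(A)+b^u_{a+1}\alpha^u_c=V_u(S_c). \tag{4}$$
From $\Delta_w(c)\ge0$ we get
$$V_w(T_c)\ge V_w(A)=V_w(S_c^-). \tag{5}$$
So the allocation is group EFX.

Suppose instead that the algorithm reaches step 3. Let $X$ be a nonempty final bundle and $Y$ the other one. We show that $V_w(Y)\ge V_w(X^-)$ for both groups, so that either assignment is EFX. Consider the round in which $X$ received its last slot. Let $(A,B)$ be the state after step 2(a) of that round, and let $c$ be the common cutoff.

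- If that slot was added to $A$, then $X=S_{c+1}$ and $Y=T_{c+1}$. Since $\Delta_w(c+1)\ge0$, we have $V_w(Y)\ge V_w(A)=V_w(X^-)$.
- If it was added to $B$, then $c\ge j$, $X^-=B\cup\{j,\dots,c-1\}$ and $Y\supseteq A$. By (3), $V_w(X^-)\le V_w(A)+\Delta_w(c)<V_w(A)\le V_w(Y)$.

**Rank-monotonicity.** By symmetry, consider group $h$. Increase coordinate $r$ of its sorted bid vector from $b_r$ to $b'_r$. Let $J$ and $J'$ be its bundles in the two runs, and use primes for the second run throughout.

First suppose that the cutoffs of $h$ agree in the two runs in every round. Then either $J=J'$, or both runs reach step 3 with the same two bundles and assign them in opposite ways. In the latter case,
$$V_h(J)+V_\ell(J')\ge V_h(J')+V_\ell(J),\qquad V'_h(J')+V_\ell(J)\ge V'_h(J)+V_\ell(J').$$
Adding these gives $(b'_r-b_r)(\alpha_{J'[r]}-\alpha_{J[r]})\ge0$, as required.

Otherwise, consider the first round in which the cutoffs $c$ and $c'$ of $h$ differ. In this round, both runs have the same state $(A,B)$ and the same cutoff $e$ of group $\ell$. Put
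$$A^*=A\cup(\{e+1\}\cap[m]),\qquad B^*=B\cup\{j,\dots,e\}.$$
If $h$ has cutoff $t$, then its final bundle is

- $S_t$, if $t>e$;
- $T_e$, if $t<e$;
- a set whose intersection with $[e+1]$ is $A^*$ or $B^*$, if $t=e$.

In the last case, the bundle of $\ell$ contains the other one of $A^*$ and $B^*$.

*Case 1: $r\le a$.* The $r$-th slot of $h$ is $A[r]$ if $t>e$, is $B[r]$ if $t<e$, and is one of these two if $t=e$. Since $c\ne c'$, (P2) shows that $\alpha_{A[r]}\neq\alpha_{B[r]}$.

If $\alpha_{B[r]}>\alpha_{A[r]}$, then $c'<c$, so $c>e$ or $c'<e$. If $\alpha_{B[r]}<\alpha_{A[r]}$, then $c'>c$, so $c<e$ or $c'>e$. In each situation, either $J[r]$ is the worse of the two slots or $J'[r]$ is the better one. Hence $\alpha_{J'[r]}\ge\alpha_{J[r]}$.

*Case 2: $r>a$.* By (P2), $c'<c$. By (P1), every $q$ with $c'<q\le c$ satisfies $\Delta_h(q)<0\le\Delta'_h(q)$. The test at $q=a+r$ does not depend on $b_r$, so
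$$a+r\notin\{c'+1,\dots,c\}. \tag{6}$$
We show that $J'[r]\le J[r]$. If $c<e$, then $J=J'=T_e$. Two subcases remain.

*Case 2a: $c=e$.* Here $J'=T_e$, and $|B^*|=e-a\ge a+1$. By (6), $r\ne e-a$.

If $r<e-a$, then $J'[r]=B^*[r]<e$. Either $J$ extends $B^*$, in which case $J[r]=B^*[r]$, or it extends $A^*$, in which case $J[r]\ge e+1$.

If $r>e-a$, we may assume that $J[r]$ is finite. Both $A^*$ and $B^*$ have fewer than $r$ slots, so $J[r]>e+1$. In particular $e<m$, and both $A^*$ and $B^*$ have at least $a+1$ slots. Group $\ell$ thus holds at least $a+1$ slots before $J[r]$. It follows that $J[r]\ge r+a+1=T_e[r]$.

*Case 2b: $c>e$.* Here $J=S_c$. If $r>a+1$, then $J[r]=\infty$. So let $r=a+1$, which gives $J[r]=c$. Since $a+r=2a+1\le j\le c$, (6) implies $c'\ge2a+1$.

If $c'>e$, then $J'[r]=c'<c$. Otherwise $e\ge2a+1$, and also $e+1\le c\le m$. The bundle $J'$ extends $A^*$, extends $B^*$, or equals $T_e$. It accordingly has $a+1$, $e-a$ or $e-a$ slots in $[e+1]$. Each of these numbers is at least $r$, so $J'[r]\le e+1\le c$.

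The rule is therefore rank-monotone, and Lemma 1 gives truthfulness.

**Running time.** The rule evaluates $O(m^2)$ tests. To compute (1), vary the bid of advertiser $i$. The states visited always form an initial segment of one sequence, which is determined by the other group's cutoffs. Between consecutive bids of the other members of $i$'s group, every test along this sequence is affine in $b_i$. So is the comparison in step 3. Hence $x_i$ is a step function with polynomially many candidate breakpoints, which can be listed explicitly. $\square$

### B.3 Proof of Theorem 2

Once a chain receives a proposal, it always holds one. If a group had all its offers rejected, the $k$ chains would be held by the other $k-1$ groups, which is impossible. So every group ends up matched, after at most $km$ proposals.

**Fairness.** Suppose that $V_w(J_u^-)>V_w(J_w)$. Then $J_u^-$ is nonempty, so it is an offer, and $w$ proposed it before $J_w$. The chain that received this proposal cannot end with the longer offer $J_u$. This contradiction proves EFX.

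The process ends when the last chain, say $C_t$, receives its first proposal. Groups prefer longer offers within a chain, so this proposal is for all of $C_t$. No other group has proposed $C_t$, so each of them ranks its own offer above $C_t$. Hence $V_w(J_w)\ge V_w(C_t)\ge V_w(C_k)$ for all $w$.

**Rank-monotonicity.** We use the following special case of the strategy-proofness theorem of Hatfield and Milgrom [2005].

> Suppose that every proposer and every receiver signs at most one contract, and that the receivers rank contracts by fixed strict orders. Under deferred acceptance, no proposer can obtain a better contract by misreporting its strict ranking or its set of acceptable contracts.

Raise coordinate $r$ of the sorted bids of $w$. First update the ranking of $w$, keeping the orders of the chains fixed. If its bundle changes from $J$ to $J'$, the quoted theorem gives $V_w(J)\ge V_w(J')$ and $V'_w(J')\ge V'_w(J)$. Adding these yields $\alpha_{J'[r]}\ge\alpha_{J[r]}$.

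Next update the orders of the chains. They change only if $r=1$, and then only by raising the priority of $w$ for $\{1\}$. If $w$ ends with $\{1\}$ under the old priority, the run is unchanged. If it ends with $\{1\}$ under the new priority, its first slot is the best one.

Otherwise, $w$ ends with $\{1\}$ under neither priority. Delete $\{1\}$ from its list. Under either priority, this leaves its outcome unchanged, by strategy-proofness applied in both directions between the original and the shortened list. With the shortened list, the two priorities produce identical runs. So the outcome of $w$ is the same under both priorities. Lemma 1 now gives truthfulness.

**Payments.** Vary $b_i$ between consecutive bids of the other members of its group $w$. The run can change only where the affine values of two offers cross, or where $V_w({\{1\}})$ crosses some $V_u(\{1\})$. There are polynomially many such points, so (1) is computable in polynomial time. $\square$

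### B.4 Proof of Theorem 3

We have $\mathrm{OPT}\le V_h([m])+V_\ell([m])$. If step 3 is reached, subadditivity shows that the welfares of the two possible assignments sum to at least this bound. The better assignment therefore has welfare at least $\mathrm{OPT}/2$.

Suppose that the algorithm stops in step 2(b). The states $(A,B)$ of the first three rounds are $(\varnothing,\varnothing)$, $(\varnothing,\{1\})$ and $(\{2\},\{1\})$. In each of them, (3) is nonnegative for both groups and all $q$, so the algorithm does not stop there. At the stopping round we therefore have $a\ge1$ and $|B|\ge2$.

By (4) and subadditivity, the group $u$ that receives $S_c$ obtains at least $V_u([m])/2$. The other group $w$ satisfies (5), as well as $V_w(T_c)\ge V_w(B)\ge2b^w_{a+1}\alpha^w_c$. Thus
$$V_w([m])\le V_w(T_c)+V_w(A)+b^w_{a+1}\alpha^w_c\le\tfrac52V_w(T_c).$$
Summing over the two groups proves the claim. $\square$

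### B.5 Proof of Theorem 4

Let $W$ be the welfare of the mechanism, and let $E=\max_wV_w(\{1\})$. The group with top priority for $\{1\}$ is never rejected from that offer, so $W\ge E$.

The first $k-1$ slots contribute at most $(k-1)E$ to $\mathrm{OPT}$. Split the other slots into consecutive blocks of size $k$, the last one possibly shorter. Block $r$ contributes at most $k\,b^w_r\alpha^w_{rk}$ to $V_w(\{k,\dots,m\})$. Hence, by Theorem 2,
$$V_w(\{k,\dots,m\})\le kV_w(C_k)\le kV_w(J_w).$$
Summing over the groups gives $\mathrm{OPT}\le(k-1)E+kW\le(2k-1)W$. $\square$

### B.6 Proof of Theorem 5

**The instance.** Let $k_1=\lceil k/2\rceil$, $k_2=\lfloor k/2\rfloor$ and $\lambda=k_2/k\in[2/5,1/2]$. Let $L$ be a sufficiently large even integer. All asymptotic notation refers to $L\to\infty$ with $k$ fixed. The slots have the following rates, which can be scaled into $[0,1]$ without affecting the argument.

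| Slots | Number | Rate |
|---|---|---|
| Upper tier, good | $k_1-1$ | $L^2+80L+1000$ |
| Upper tier, bad | $1$ | $L^2+80L$ |
| Lower tier, good | $1$ | $L^2+1000$ |
| Lower tier, bad | $k_2-1$ | $L^2$ |
| Small | $N=(13.5k_1+26.5k_2)L$ | $100$ |

We call the $k$ slots in the two tiers *premium*.

There is one group $P$, one group $R$, $k_1-1$ groups of type $Q$, and $k_2-1$ groups of type $U$. Each group consists of a *leader* and $m-1$ *followers*. The leaders of $P$ and $R$ have value 1 or 2, which gives the types $P_1,P_2,R_1,R_2$. All other leaders have value 1.

Each type $\theta$ has a nonincreasing step function $\phi_\theta$ on $\mathbb R$, which we call its *slope*.

| Type | Slope up to the breakpoint | Breakpoint | Slope beyond it |
|---|---|---|---|
| $P_1$ | 20 | 14 | 8 |
| $P_2$ | 10 | 14 | 4 |
| $Q$ | 9 | 17 | 1 |
| $R_1$ | 10 | none | 10 |
| $R_2$ | 5 | none | 5 |
| $U$ | 20 | 27 | 1 |

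In a group of type $\theta$ whose leader has value $t$, follower $s$ has value $t\phi_\theta(s/L)/100\le1/5$. The followers' values are the same in $P_1$ and $P_2$, and likewise in $R_1$ and $R_2$. So only two advertisers have private information.

Such a group values a premium slot of rate $\pi$ together with $n$ small slots at
$$t\bigl(\pi+F_\theta(n)\bigr),\qquad\text{where } F_\theta(n)=\sum_{s=1}^n\phi_\theta(s/L).$$

Fix one of the three profiles $(P_1,R_1)$, $(P_2,R_1)$, $(P_2,R_2)$, and any complete group-EFX allocation for it.

**Step 1: the shape of the bundles.** A group with no premium slot obtains value $O(L)$. Some other group $u$ then has two premium slots, and the first group values $J_u^-$ at $L^2$ or more. This violates EFX, so each group has exactly one premium slot.

Some group $u$ holds at least $N/k\ge18.7L$ small slots. Every type satisfies $F_\theta(18L)\ge90L$. A group with leader value $t$ therefore values $J_u^-$ at $t(L^2+90L)$ or more. Without a small slot, it would obtain at most $t(L^2+80L+1000)$. Hence every group has a small slot.

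Consequently every set $J_u^-$ contains a premium slot. A group that gave its premium slot to a follower would obtain at most $L^2/5+O(L)<L^2$, which violates EFX. So the leaders hold the premium slots.

Let group $w$ have type $\theta(w)$, a premium slot of rate $\pi_w$, and $n_w\ge1$ small slots. EFX implies
$$\pi_w+F_{\theta(w)}(n_w)\ \ge\ \pi_u+F_{\theta(w)}(n_u-1)\qquad\text{for all }u\ne w. \tag{7}$$

**Step 2: who holds each tier.** All slopes are at least 1, so (7) gives $|n_w-n_u|\le1001$ for groups in the same tier. Let $yL$ and $zL$ be the average numbers of small slots in the upper and lower tier, respectively, and put $d=z-y$. We call $y$ and $z$ the *levels* of the tiers. Completeness gives $k_1y+k_2z=N/L$, so
$$y=13.5+\lambda(13-d),\qquad z=26.5-(1-\lambda)(13-d). \tag{8}$$

Regard (8) as defining functions $y(d)$ and $z(d)$ on $\mathbb R$, and set
$$H_\theta(d)=\int_{y(d)}^{z(d)}\phi_\theta(s)\,ds .$$
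This function is continuous and piecewise linear, with derivative at least 1. Let $d_\theta$ be the unique solution of $H_\theta(d)=80$.

The rates of the two tiers differ by $80L+O(1)$. Applying (7) across the tiers gives $H_\theta(d)\le80+O(1/L)$ for every type in the upper tier, and $H_\theta(d)\ge80-O(1/L)$ for every type in the lower tier. Thus
$$d\le d_\theta+o(1)\ \text{ in the upper tier},\qquad d\ge d_\theta-o(1)\ \text{ in the lower tier}. \tag{9}$$

Since $z(4)<27$ and $y(10)>14$, the table gives
$$d_U=4,\qquad d_{R_1}=8,\qquad d_{P_1}=10,\qquad d_{R_2}=16.$$
At $d=16$ we have $12\le y\le12.3$ and $z=y+16$. Therefore
$$H_{P_2}(16)=10(14-y)+4(y+2)\le76,\qquad H_Q(16)=9(17-y)+(y-1)\le56,$$
and so $d_{P_2}>16$ and $d_Q>16$.

At each of the three profiles, the thresholds $d_\theta$ of $P$ and $Q$ are strictly larger than those of $R$ and $U$. By (9), for large $L$, the upper tier is held by $P$ and the $Q$-groups. The lower tier is held by $R$ and the $U$-groups.

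**Step 3: the order within a tier.** Let $w$ hold a good slot and $u$ a bad slot of the same tier. Suppose that their slopes are constant within distance $0.1$ of the level of that tier, with values $\sigma_w$ and $\sigma_u$. Put $g=n_u-n_w$. For large $L$, applying (7) in both directions gives
$$\sigma_w(g-1)\le1000\le\sigma_u(g+1).$$
Hence $1000/\sigma_u-1000/\sigma_w\le2$. The slopes are integers between 1 and 20, so $\sigma_w>\sigma_u$ would make the left-hand side at least $1000/380>2$. We conclude that $\sigma_w\le\sigma_u$.

We apply this to the three profiles, using (8) and (9).

- **At $(P_1,R_1)$, group $P$ has a good slot.** Here $8-o(1)\le d\le10+o(1)$, so $14.7-o(1)\le y\le16+o(1)$. At this level $P$ has slope 8 and $Q$ has slope 9. So $P$ cannot hold the bad upper slot.
- **At $(P_2,R_2)$, group $R$ has a bad slot.** Here $d\ge16-o(1)$, so $z\ge28-o(1)$. At this level $R$ has slope 5 and $U$ has slope 1. So $R$ cannot hold the good lower slot.
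- **At $(P_2,R_1)$, either $P$ has a bad slot or $R$ has a good slot.** If $d\ge13$, then $y\le13.5$. There $P$ has slope 10 and $Q$ has slope 9, so $P$ holds the bad upper slot. If $d\le13$, then $z\le26.5$. There $R$ has slope 10 and $U$ has slope 20, so $R$ holds the good lower slot.

**Step 4: incentives.** Fix $L$ large enough for the preceding steps. Let $\alpha_1$ be the largest rate, and choose $\varepsilon>0$ with $\varepsilon\alpha_1<500(1-\varepsilon)$. The leader of $P$ has value 1 with probability $\varepsilon$, and value 2 otherwise. Independently, the leader of $R$ has value 2 with probability $\varepsilon$, and value 1 otherwise.

Consider a Bayes–Nash equilibrium of any mechanism. For either leader, let $\bar x(t)$ and $\bar p(t)$ be its expected rate and payment when its value is $t$. By independence, either type obtains the other type's expected rate and payment by imitating it. Equilibrium therefore requires
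$$2\bar x(2)-\bar p(2)\ge2\bar x(1)-\bar p(1),\qquad \bar x(1)-\bar p(1)\ge\bar x(2)-\bar p(2).$$
Adding these gives $\bar x(2)\ge\bar x(1)$.

Now suppose that the outcome is almost surely complete and group EFX. By Step 3, at the profile $(P_2,R_1)$ one of the following events has probability at least $1/2$.

- *$P$ has a bad slot.* At $(P_1,R_1)$ it has a good slot of the same tier. So, conditional on $R_1$, its leader's expected rate is at least 500 lower at value 2 than at value 1.
- *$R$ has a good slot.* At $(P_2,R_2)$ it has a bad slot of the same tier. So, conditional on $P_2$, its leader's expected rate is at least 500 lower at value 2 than at value 1.

In both cases the conditioning event has probability $1-\varepsilon$. The corresponding leader therefore satisfies
$$\bar x(2)-\bar x(1)\le-500(1-\varepsilon)+\varepsilon\alpha_1<0,$$
a contradiction. $\square$
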